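# Recurrence of Eaton's Markov chain and the exact evaluation of improper priors under monotone likelihood ratio

Claude

*Autonomous unpublished manuscript*

Let $X$ be drawn from a one-parameter family with monotone likelihood ratio, and let $\nu$ be a positive, locally integrable prior density with a proper posterior. Write $C(t)$ for the integrated risk of the posterior probability of $\{\theta\le t\}$, and assume that $C>0$. We prove that Eaton's Markov chain is recurrent if and only if $\int\nu/C^2$ diverges at both ends of the parameter interval. We also give a necessary and sufficient condition for the posterior means of all bounded vector-valued functions to be almost-$\nu$-admissible under squared error loss. Functions with values in $\mathbb R^2$ decide this question, while real-valued functions do not. Suppose in addition that the model has a positive continuous speed $j$ in total variation, and that $\nu/j$ varies at an exponential rate less than one in the corresponding arc length. Then admissibility in this sense, recurrence, and divergence of $\int j^2/\nu$ at each improper end are equivalent. In particular, the prior $j$ always has these properties.

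*Keywords:* admissibility; Dirichlet form; improper prior; recurrence; stochastic monotonicity; total positivity

## 1. Introduction

### 1.1. Eaton's chain and a test for recurrence

Let $X$ be a real random variable whose law $P_\theta$ has a jointly measurable density $p(x|\theta)$ with respect to a $\sigma$-finite measure $\lambda$. The parameter ranges over an open interval $\Theta=(\theta_-,\theta_+)$, and the family has *monotone likelihood ratio*:
$$p(x|\theta')\,p(x'|\theta)\le p(x|\theta)\,p(x'|\theta'),\qquad x\le x',\ \theta\le\theta'. \tag{1}$$
This covers all one-parameter exponential families, discrete or continuous, and all log-concave location families.

Let $\nu$ denote both a positive, locally integrable density on $\Theta$ and the corresponding measure. Suppose that $m(x)=\int p(x|\theta)\,\nu(d\theta)$ is finite $\lambda$-almost everywhere. Put $M=m\lambda$ and let $Q_x$ be the posterior. We abbreviate half-lines by writing, for example, $Q_x(\le t)$. Define
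$$v_t(x)=Q_x(\le t)\,Q_x(>t),\qquad C(t)=\int v_t\,dM .$$
The *cut function* $C(t)$ is the integrated squared error of $Q_X(\le t)$ as an estimator of $1\{\theta\le t\}$.

*Assumption $\mathcal M$* consists of the conditions above and the requirement that $C(t)>0$ for all $t$. This last requirement is automatic if $p>0$. It fails only if the data reveal with certainty on which side of some $t$ the parameter lies.

Eaton's (1992) chain has transition kernel $R(\theta,\cdot)=\int Q_x(\cdot)\,P_\theta(dx)$. As in that paper, *recurrent* means locally $\nu$-recurrent: whenever $0<\nu(A)<\infty$, the chain returns to $A$ almost surely from $\nu$-almost every point of $A$.

**Theorem 1.** *Under assumption $\mathcal M$, Eaton's chain is recurrent if and only if, for some (and then every) $a\in\Theta$,*
$$\int_{\theta_-}^a\frac{\nu(t)}{C(t)^2}\,dt=\int_a^{\theta_+}\frac{\nu(t)}{C(t)^2}\,dt=\infty. \tag{2}$$

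*Remark 1.* Since $C(t)\le\min\{\nu(\le t),\nu(>t)\}$, the integral diverges at any end near which $\nu$ has finite mass. Only the improper ends need to be checked.

Recurrence has mostly been studied one model at a time. Eaton (1992) treated flat priors in location models, and Hobert and Robert (1999) treated conjugate priors in several standard families. Hobert and Schweinsberg (2002) handled the geometric model with electrical networks. Hobert, Marchev and Schweinsberg (2004) used stochastic monotonicity to carry that result over to the exponential model. The last two papers give separate sufficient conditions for recurrence and for transience. The general tools of Eaton, Hobert and Jones (2007), Eaton *et al.* (2008) and Shea and Jones (2009) include perturbation results and sufficient conditions on the moments of the increments. Theorem 1 is an exact test, and it requires no smoothness or tail regularity of the model or the prior.

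*Example 1.* Let $X$ be exponential with rate $\theta$. Regard $(Q_x)_{x>0}$ as the model and $M$ as the prior. Eaton's chain for this pair is the tail Markov chain of Hobert, Marchev and Schweinsberg (2004). Its cut function is $C^*(x)=\int_x^{2x}m$, which lies between $x\,m(2x)$ and $x\,m(x)$. Hence
$$\frac1{x^2m(x)}\le\frac{m(x)}{C^*(x)^2}\le\Big(\frac1{C^*}\Big)'(x)+\frac2{x^2m(2x)},\qquad \frac1{C^*(x)}\le 2\int_{2x}^\infty\frac{dy}{y^2m(y)} .$$
So the chain is recurrent if and only if $\int dx/[x^2m(x)]$ diverges at both $0$ and $\infty$. Those authors assume that $m(0)<\infty$ and show that divergence at $\infty$ is sufficient.

### 1.2. Evaluating improper priors and the main result

An estimator is *almost-$\nu$-admissible* if no competitor has risk that is nowhere larger and is smaller on a set of positive $\nu$-measure. The prior is *$\mathcal P$-admissible*, or *strongly admissible*, if this holds under squared error loss for the posterior mean $\hat\phi(x)=Q_x\phi$ of every bounded measurable real function $\phi$ (Hobert and Robert, 1999; Hobert, Tan and Liu, 2007).

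We call $\nu$ *jointly $\mathcal P$-admissible* if the same holds for every bounded measurable $\phi:\Theta\to\mathbb R^k$ and every $k$. Eaton's theorem states that recurrence implies this property; see Eaton (1992) and Theorem 3.1 of Shea and Jones (2009). It says nothing about priors whose chain is transient. Our main result decides every case.

Say that the upper end of $\Theta$ *leaks* if there are $a\in\Theta$, $c<\infty$ and a measurable $g:\mathbb R\to[0,1]$ such that
$$1+\int g(x)^2\,Q_x((a,t])\,M(dx)\le c\int g(x)\,v_t(x)\,M(dx)\qquad\text{for all }t\ge a. \tag{3}$$
The lower end leaks if the same holds with $(t,a]$ in place of $(a,t]$, for all $t\le a$.

**Theorem 2.** *Under assumption $\mathcal M$, the following are equivalent.*

(i) *The prior is jointly $\mathcal P$-admissible.*

(ii) *The posterior mean of every bounded measurable $\phi:\Theta\to\mathbb R^2$ is almost-$\nu$-admissible.*

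(iii) *Neither end of $\Theta$ leaks.*

*Suppose also that, for some $\varepsilon>0$ and all $t$ near each end at which $\nu$ is improper,*
$$\int v_t^2\,dM\ge\varepsilon\,C(t). \tag{4}$$
*Then* (i)–(iii) *are equivalent to recurrence, and hence to* (2).

*Remark 2.* The last assertion is a converse to Eaton's theorem, and Example 3 shows that it can fail without (4). Example 4 shows that $\mathbb R^2$ cannot be replaced by $\mathbb R$ in (ii), even under (4). Thus $\mathcal P$-admissibility for real functions alone is strictly weaker than (i). We do not characterize that weaker property.

For a large class of priors, the test can be read off without computing a posterior. Suppose that the speed
$$j(\theta)=\lim_{\eta\to\theta}\ \sup_A|P_\eta(A)-P_\theta(A)|\big/|\eta-\theta|$$
exists and is finite, positive and continuous. In smooth models, $j(\theta)=\frac12\mathrm E_\theta|\partial_\theta\log p(X|\theta)|$. Let $\tau(\theta,\eta)=|\int_\theta^\eta j|$ denote arc length. Call a positive density $\nu=wj$ *tempered* if there are $c<\infty$ and $\kappa\in[0,1)$ such that $w(\eta)\le c\,w(\theta)e^{\kappa\tau(\theta,\eta)}$ for all $\theta,\eta$.

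**Theorem 3.** *Suppose that* (1) *holds, that $j$ is finite, positive and continuous, and that $\nu$ is tempered. Then assumption $\mathcal M$ and* (4) *hold; in particular, the posterior is proper. Joint $\mathcal P$-admissibility and recurrence are each equivalent to*
$$\int\frac{j(\theta)^2}{\nu(\theta)}\,d\theta=\infty\quad\text{at each end at which $\nu$ is improper}. \tag{5}$$
*In particular, the prior $\nu=j$ is jointly $\mathcal P$-admissible.*

*Remark 3.* The prior $j$ is the total variation analogue of Jeffreys' prior and is invariant under smooth reparametrization. For priors built from discrepancy measures, see George and McCulloch (1993). Condition (5) resembles the conditions of Karlin (1958) and Brown (1971) for estimating a mean. With Fisher information in place of $j^2$, its integral is the one in Hartigan's (2010) criterion for asymptotic admissibility. Recent work linking admissibility and recurrence concerns normal means (Roshka, 2026) and predictive densities (Takanashi and McAlinn, 2026; Li and Komaki, 2026).

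*Example 2.* In a log-concave location family, $j$ is constant, so $(1+|\theta|)^b$ is jointly $\mathcal P$-admissible if and only if $b\le1$. For a Poisson mean, $j(\theta)$ is of order $(1+\theta)^{-1/2}$, so $(1+\theta)^b$ is jointly $\mathcal P$-admissible if and only if $b\le0$. For a gamma rate, or the endpoint of a uniform distribution on $(0,\theta)$, the integral in (5) is a multiple of $\int d\theta/[\theta^2\nu(\theta)]$.

Section 2 collects the consequences of (1) that we need, and Section 3 proves Theorem 1. Section 4 constructs the dominating estimator and proves Theorem 2. Section 5 contains the proof of Theorem 3 and the two counterexamples.

## 2. Total positivity and the cut function

Assumption $\mathcal M$ is in force in Sections 2–4. Fix a measurable weight $g:\mathbb R\to[0,1]$. We set every weight equal to $0$ on the $M$-null set where $m\in\{0,\infty\}$, and otherwise ignore that set. Define
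$$\Pi=\int Q_x\otimes Q_x\ g(x)\,M(dx),\qquad \mu(d\theta)=\mathrm E_\theta g\ \nu(d\theta).$$
The measure $\Pi$ is symmetric and has marginals $\mu$. Write $\Pi(d\theta,d\eta)=\mu(d\theta)R(\theta,d\eta)$. When $g\equiv1$, we have $\mu=\nu$ and $R$ is Eaton's kernel.

The density of $\Pi$ with respect to $\nu\otimes\nu$ is $\pi(\theta,\eta)=\int g\,p(\cdot|\theta)\,p(\cdot|\eta)\,m^{-1}d\lambda$. By (1) and the basic composition formula (Karlin, 1968),
$$\pi(\theta,\eta')\,\pi(\theta',\eta)\le\pi(\theta,\eta)\,\pi(\theta',\eta'),\qquad\theta\le\theta',\ \eta\le\eta'. \tag{6}$$
Integration gives, for $r\le t$ and for $\theta\le\theta'$ outside a $\mu$-null set,
$$R(\theta,>t)\,R(\theta',>r)\le R(\theta,>r)\,R(\theta',>t). \tag{7}$$
Letting $r\downarrow\theta_-$ shows that $R$ is stochastically monotone. Reversing the orders of both $x$ and $\theta$ preserves (1), so each statement below has a *mirror image*.

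For $s\le t$, put $K(s,t)=K(t,s)=\Pi(\le s,>t)$, and let $C_g(t)=K(t,t)=\int g\,v_t\,dM$.

**Lemma 1.** *The function $K$ is finite, and it changes by at most $\mu(A)$ when one argument moves across an interval $A$. It tends to $0$ when one argument is fixed and the other tends to an end of $\Theta$. For $s\le r\le t$:*

(a) $K(s,t)\,C_g(r)\le K(s,r)\,K(r,t)$;

(b) $R(\theta,>t)\,C_g(r)\ge R(\theta,>r)\,K(r,t)$ *for $\mu$-almost all $\theta>r$;*

(c) $R(\theta,>t)\,[C_g(r)-K(s,r)]\le R(\theta,>r)\,K(r,t)$ *for $\mu$-almost all $\theta\le s$;*

(d) $\min\{Q_x(\le s),Q_x(>t)\}\,C_g(r)\le K(s,r)+K(r,t)$ *for all $x$.*

*Proof.* For finiteness it suffices to take $g\equiv1$. Let $A=(s,t]$ with $s<t$. By (6),
$$K(s,t)\,\Pi(A,A)\le\Pi(\le s,A)\,\Pi(A,>t)\le\nu(A)^2.$$
Since $\Pi(A,A)=\int Q_x(A)^2dM>0$, we get $K(s,t)<\infty$, and then $C(s)\le K(s,t)+\nu(A)<\infty$. The next two assertions follow from the marginals of $\Pi$ and dominated convergence.

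For (a), integrate (7) over $\theta\le s$ and $\theta'\in(s,r]$. For (b), integrate the smaller of its two starting points over $(\theta_-,r]$. For (c), integrate the larger over $(s,r]$.

By (1), inequality (7) also holds for $Q_x$ and $Q_{x'}$ when $x\le x'$. Hence $Q_x(>t)\,v_r(x')\le Q_{x'}(\le r)\,Q_{x'}(>t)$ for $x'\ge x$. Similarly, $Q_x(\le s)\,v_r(x')\le Q_{x'}(\le s)\,Q_{x'}(>r)$ for $x'<x$. Integrating over $x'$ gives (d). □

For the rest of this section and in Section 3, $g\equiv1$. The Dirichlet form of Eaton's chain is
$$\mathcal E(u)=\tfrac12\int[u(\theta)-u(\eta)]^2\,d\Pi=\int\operatorname{var}_x(u)\,M(dx),$$
where the subscript $x$ refers to $Q_x$.

**Lemma 2.** *If $u(\theta)=u(a)+\int_a^\theta f\,d\nu$ with $f\in L^1(\nu)$, then $\mathcal E(u)\le4\int f^2C^2\,d\nu$.*

*Proof.* Put $\rho(s,t)=K(s,t)/\sqrt{C(s)C(t)}$ and $\ell(s,t)=|\int_s^t C^{-1}d\nu|$. For $A=(s,t]$,
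$$C(s)+C(t)-2K(s,t)=\nu(A)-\Pi(A,A).$$
Since $|C(s)-C(t)|\le\nu(A)$, we have, uniformly on compact sets,
$$\rho(s,t)=1-\frac{\nu(A)}{2C(s)}+O\big(\nu(A)^2+\Pi(A,A)\big).$$
By Lemma 1(a), $\rho$ is submultiplicative along a partition of an interval. As the mesh tends to $0$, the sum of the error terms vanishes, because $\Pi$ is locally finite and does not charge the diagonal. Therefore $\rho\le e^{-\ell/2}$.

Let $h=|f|\,C^{3/2}$. Then
$$\mathcal E(u)=\iint K(s,t)f(s)f(t)\,\nu(ds)\nu(dt)\le\iint e^{-\ell(s,t)/2}\,h(s)h(t)\,\frac{\nu(ds)}{C(s)}\frac{\nu(dt)}{C(t)}.$$
To finish, use $2h(s)h(t)\le h(s)^2+h(t)^2$ and $\int e^{-\ell(s,t)/2}C(t)^{-1}\nu(dt)\le4$. □

## 3. The recurrence test

We use Eaton's variational criterion: the chain is recurrent if and only if
$$\inf\{\mathcal E(u):u\in L^2(\nu),\ u\ge1_A\}=0$$
for every compact interval $A$. See Eaton (1992; 2004), or Theorems A.1 and A.2 of Shea and Jones (2009).

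*Proof of Theorem 1.* Suppose that (2) holds, and let $b'<a'<a<b$. Let $u$ equal $1$ on $[a',a]$ and vanish outside $[b',b]$. On each of the two remaining intervals, let $du/d\nu$ be proportional to $C^{-2}$. Lemma 2 gives
$$\mathcal E(u)\le4\Big(\int_{b'}^{a'}C^{-2}d\nu\Big)^{-1}+4\Big(\int_a^bC^{-2}d\nu\Big)^{-1}.$$
This tends to $0$ as $b'\downarrow\theta_-$ and $b\uparrow\theta_+$, so the chain is recurrent.

Conversely, suppose that $J=\int_a^{\theta_+}C^{-2}d\nu<\infty$; the other end is symmetric. We claim that
$$\mathcal E(u)\ge1/(9J) \tag{8}$$
whenever $0\le u\le1$, $u=1$ on $(\theta_-,a]$, and $u=0$ on $(b,\theta_+)$ for some $b\in\Theta$.

First let $u$ be non-increasing. Then $\zeta=-du$ is a probability measure on $[a,b]$, and $\mathcal E(u)=\iint K\,d\zeta\,d\zeta$. Put $t_0=a$, and define $t_{i+1}$ by $\nu((t_i,t_{i+1}])=C_i/2$, where $C_i=C(t_i)$. This is possible because $\nu(>t_i)\ge C_i$. Also $t_i\uparrow\theta_+$, because $C$ is continuous and positive.

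On $I_i=[t_i,t_{i+1})$ we have $C\le3C_i/2$, so $\int_{I_i}C^{-2}d\nu\ge2/(9C_i)$. On $I_i^2$ we have $K\ge K(t_i,t_{i+1})\ge C_i/2$. By the Cauchy–Schwarz inequality,
$$\mathcal E(u)\ge\tfrac12\sum_iC_i\,\zeta(I_i)^2\ge\Big(2\sum_i C_i^{-1}\Big)^{-1}\ge\frac1{9J}.$$

For general $u$, let $Tu$ equal $Ru$ on $(a,b]$ and $u$ elsewhere. With $d=Tu-u$,
$$\mathcal E(Tu)=\mathcal E(u)-2\|d\|_2^2+\mathcal E(d)\le\mathcal E(u).$$
Let $u_0=1_{(\theta_-,a]}$. By stochastic monotonicity, $T^nu_0$ is non-increasing and therefore satisfies (8). Moreover, $T^nu-T^nu_0=S^nf$, where $f=u-u_0$ and $S$ is the compression of $R$ to $L^2((a,b],\nu)$. Since $0\le S\le I$, we have $\mathcal E(S^nf)=\langle f,S^{2n}(I-S)f\rangle\to0$. The triangle inequality for $\mathcal E^{1/2}$ now gives (8) for $u$.

Suppose that the chain is recurrent, and let $a'<a$. By truncation and the bound $\mathcal E(u)\le\|u\|_2^2$, there are compactly supported functions $1_{[a',a]}\le u\le1$ of arbitrarily small energy. But
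$$\mathcal E(\max\{u,u_0\})\le\mathcal E(u)+K(a',a),$$
and $K(a',a)\to0$ as $a'\downarrow\theta_-$. This contradicts (8). □

## 4. The main result

The difficult implication in Theorem 2 requires us to produce both a bounded function and a better estimator of it. We obtain them by duality from an $L^1$ inequality, Proposition 1 below.

We return to a general weight $g$. For a bounded $u$ and an interval $W$ with $\mu(W)<\infty$, let $\Pi_W$ be the restriction of $\Pi$ to $W^2$, and put
$$\Lambda(W)=\sup_z\int_{\{u(\theta)>z\ge u(\eta)\}}[u(\theta)-u(\eta)]\,d\Pi_W .$$
Taking one-sided limits in $z$ shows that $\Lambda(W)$ is unchanged when $u$ is replaced by $-u$.

**Lemma 3.** *For every $t$ there is a number $y_t$, equal to $0$ if $u$ vanishes on $W$, such that*
$$\int_{\{\theta\le t<\eta\}}\big(|u(\theta)-y_t|+|u(\eta)-y_t|\big)\,d\Pi_W\le36\,\Lambda(W).$$

*Proof.* Let $\Gamma$ be the restriction of $\Pi_W$ to $\{\theta\le t<\eta\}$. We may assume that its mass $\gamma$ is positive. Let $y_t$ be a median of $u(\theta)$ under $\Gamma$, and subtract it from $u$. Fix $\Lambda>\Lambda(W)$ and put $z=4\Lambda/\gamma$.

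The pairs with $u(\theta)\le0$ and $u(\eta)>z$ have $\Gamma$-mass at most $\Lambda/z=\gamma/4$. Hence the pairs at which both values are at most $z$ have mass at least $\gamma/4$.

If $\theta,\theta'\le t<\eta,\eta'$, then (6) and symmetry give
$$\pi(\theta,\eta)\,\pi(\theta',\eta')\le\pi(\theta,\theta')\,\pi(\eta,\eta').$$
Put $h=(u-z)_+$. Multiply by $h(\theta)h(\eta)1\{u(\theta')\le z,\ u(\eta')\le z\}$ and integrate to obtain
$$\frac\gamma4\int h(\theta)h(\eta)\,d\Gamma\le\Big(\int h(\theta)1\{u(\theta')\le z\}\,\Pi_W(d\theta,d\theta')\Big)^2\le\Lambda^2 .$$

Now consider $(u(\theta)-2z)_++(u(\eta)-2z)_+$. Where both values exceed $2z$, it is at most $h(\theta)h(\eta)/z$, so these pairs contribute at most $\Lambda$ to its $\Gamma$-integral. The pairs at which exactly one value exceeds $2z$ contribute at most $\Lambda$, by the definition of $\Lambda(W)$. Thus
$$\int[u(\theta)_++u(\eta)_+]\,d\Gamma\le4z\gamma+2\Lambda=18\Lambda.$$
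Apply the same argument to $-u$, and let $\Lambda\downarrow\Lambda(W)$. □

Suppose now that, for some $t_0\in\Theta$ and $\delta>0$,
$$Q_x(>t_0)\ge\delta\ \text{ whenever }g(x)>0,\qquad\inf_{t\ge t_0}C_g(t)>0. \tag{9}$$
Then $\mu(\le t_0)\le C_g(t_0)/\delta<\infty$. So the space $\mathcal U$ of bounded measurable functions that vanish near $\theta_+$ is contained in $L^1(\mu)$. For $u\in\mathcal U$, define
$$N(u)=\inf_y\Big\{\int|u-y|\,d\mu+\int C_g\,|dy|\Big\}<\infty,$$
where $y\in\mathcal U$ ranges over step functions with finitely many jumps, all in $[t_0,\theta_+)$.

For a Borel set $D$ in the sample space, put
$$L_Du(\theta)=\mathrm E_\theta\big[1_D(X)\,g(X)\,\{u(\theta)-Q_Xu\}\big].$$
For bounded $f$ and $u\in\mathcal U$, Fubini's theorem gives
$$\int f\,L_Du\,d\nu=\int_D\operatorname{cov}_x(f,u)\,g(x)\,M(dx)=\int u\,L_Df\,d\nu. \tag{10}$$
Below, $\|\cdot\|$ is the norm of $L^1(\nu)$.

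**Proposition 1.** *Under* (9), *there are a partition $D_1,D_2$ of the sample space and a constant $B$ such that*
$$N(u)\le B\,(\|L_{D_1}u\|+\|L_{D_2}u\|)\qquad\text{for all }u\in\mathcal U.$$

*Proof.* Constants $c$ may depend on $\delta$, but not on $u$ or $n$. Statements about starting points $\theta$ hold $\mu$-almost everywhere.

*Step 1: a partition with geometric tails.* For $t_0\le s\le t$, let
$$\omega(s,t)=\min_{s\le r\le t}\frac{K(s,r)+K(r,t)}{C_g(r)} .$$
This function is continuous, and $\omega(s,s)=2$. By (9) and Lemma 1, $\omega(s,t)\to0$ as $t\uparrow\theta_+$: first choose $r$ large, and then $t$. Let $t_i$ be the first $t>t_{i-1}$ with $\omega(t_{i-1},t)=1/3$. By continuity, $t_i\uparrow\theta_+$.

Define the cells $A_0=(\theta_-,t_0]$ and $A_i=(t_{i-1},t_i]$. Let $i(\theta)$ be the index of the cell containing $\theta$. For an observation $x$, let $\iota(x)$ be the least $i$ with $Q_x(\le t_i)\ge1/2$. Then
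$$Q_x\{i(\cdot)\le \iota(x)\}\ge\tfrac12,\qquad Q_x\{i(\cdot)\ge \iota(x)\}\ge\tfrac12. \tag{11}$$

Apply Lemma 1(c) at the point $r$ that attains $\omega(t_{i-1},t_i)$. This gives $R(\theta,>t_i)\le\frac12R(\theta,>t_{i-1})$ for $\theta\le t_{i-1}$. The mirror image is $R(\theta,\le t_{i-1})\le\frac12R(\theta,\le t_i)$ for $\theta>t_i$. Iterating, we find for $n>0$ and $t\ge t_0$ that
$$R\big(\theta,\{\eta:|i(\eta)-i(\theta)|\ge n\}\big)\le c\,2^{-n}, \tag{12}$$
$$\Pi\{t\text{ separates }\theta\text{ and }\eta,\ |i(\eta)-i(t)|\ge n\}\le c\,2^{-n}C_g(t). \tag{13}$$

By (13) and Lemma 1(d), $\min\{Q_x(\le t_i),Q_x(>t_{i+2k})\}\le c\,2^{-k}$; here we take $r=t_{i+k}$. In view of (11), this yields
$$Q_x\{|i(\cdot)-\iota(x)|\ge n\}\le c\,2^{-n/2}. \tag{14}$$

*Step 2: distant pairs are negligible.* For an integer $n\ge1$, let
$$\Xi(d\theta,d\eta)=\int1\{|i(\theta)-\iota(x)|\ge n\}\,Q_x(d\theta)\,Q_x(d\eta)\,g(x)\,M(dx),$$
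and put $F(u)=\int|u(\theta)-u(\eta)|\,d\Xi$. We claim that
$$F(u)\le c\,2^{-n/2}N(u). \tag{15}$$

The first marginal of $\Xi$ is at most $c\,2^{-n}\mu$, by (11) and (12). The second is at most $c\,2^{-n/2}\mu$, by (14).

Next, the pairs separated by a point $t\ge t_0$ have $\Xi$-mass at most $c\,2^{-n/2}C_g(t)$. Indeed, in the integral defining $\Xi$, either $|i(\theta)-i(t)|\ge n/2$ or $|\iota(x)-i(t)|\ge n/2$. The first case is covered by (13) and symmetry. In the second, (11) gives
$$v_t(x)\le2\,(Q_x\otimes Q_x)\{t\text{ separates }\theta\text{ and }\eta,\ |i(\eta)-i(t)|\ge n/2\},$$
and (13) applies again.

To obtain (15), integrate
$$|u(\theta)-u(\eta)|\le|u-y|(\theta)+|u-y|(\eta)+|y(\theta)-y(\eta)|$$
against $\Xi$, bounding the last term by the sum of the absolute jumps of $y$ between $\theta$ and $\eta$.

*Step 3: construction of a step function.* Call a pair *short* if $|i(\theta)-i(\eta)|\le l$. By (12) and (13), we can fix $l$, depending only on $\delta$, with two properties:

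- a transition of $R$ fails to be short with probability at most $\frac12\min\{\delta,\frac1{12}\}$;
- for every $t\ge t_0$, the short pairs with $\theta\le t<\eta$ have $\Pi$-mass at least $C_g(t)/2$.

Let $W_i=\bigcup_{|k-i|\le l}A_k$. For $t\ge t_0$, take $y_t$ from Lemma 3 with $W=W_{i(t)}$, and write $\Lambda_t=\Lambda(W_{i(t)})$. Every short pair separated by $t$ lies in $W_{i(t)}^2$.

For each $i\ge1$, choose by continuity a point $r_i\in[t_{i-1},t_i]$ with $K(t_{i-1},r_i)=K(r_i,t_i)$. Both quantities are at least $C_g(r_i)/6$, by the definition of $t_i$. Let $(a,b]$ be either $(t_{i-1},r_i]$ or $(r_i,t_i]$. Lemma 1(b) or its mirror image gives
$$R(\theta,\le a)+R(\theta,>b)\ge\tfrac16,\qquad\theta\in(a,b].$$
By stochastic monotonicity, there is a $q\in[a,b]$ such that $R(\theta,\le a)\ge\frac1{12}$ on $(a,q)$ and $R(\theta,>b)\ge\frac1{12}$ on $(q,b)$. Lemma 3 therefore yields
$$\int_{(a,q]}|u-y_a|\,d\mu\le c\Lambda_a,\qquad\int_{(q,b]}|u-y_b|\,d\mu\le c\Lambda_b. \tag{16}$$

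Now integrate
$$|y_a-y_b|\le|y_a-u(\theta)|+|u(\theta)-u(\eta)|+|u(\eta)-y_b|$$
against $\Pi$ over the short pairs with $\theta\le q<\eta$. The middle term is controlled by Lemma 3 at $q$. The first is controlled by Lemma 3 at $a$ when $\theta\le a$, and by (16) when $\theta>a$. The third is treated in the same way at $b$. Hence
$$C_g(q)\,|y_a-y_b|\le c\,(\Lambda_a+\Lambda_q+\Lambda_b).$$
On $A_0$ we have $R(\theta,>t_0)\ge\delta$ by (9), so $\int_{A_0}|u-y_{t_0}|\,d\mu\le c\Lambda_{t_0}$.

Define $y=y_{t_0}$ on $A_0$. On each interval $(a,b]$ as above, put $y=y_a$ on $(a,q]$ and $y=y_b$ on $(q,b]$. This function jumps only at the points $q$, and it vanishes near $\theta_+$ because $u$ does. Summing our estimates gives
$$N(u)\le c\sum_i\Lambda(W_i). \tag{17}$$

*Step 4: two colours.* For $k\ge0$, let $G_k=\{x:2nk\le \iota(x)<2n(k+1)\}$. Let $D_1$ and $D_2$ be the unions of the $G_k$ over odd and even $k$, respectively.

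For a given $\theta$, at most one $G_k$ of each parity contains an $x$ with $|\iota(x)-i(\theta)|<n$. The terms $|L_{G_k}u(\theta)|$ from all the other groups have total $\nu$-integral at most $F(u)$. Consequently,
$$\sum_k\|L_{G_k}u\|\le\|L_{D_1}u\|+\|L_{D_2}u\|+2F(u). \tag{18}$$

Taking $f=1\{u>z\}$ in (10) gives, for every $z$,
$$\int_{G_k}\iint_{\{u(\theta)>z\ge u(\eta)\}}[u(\theta)-u(\eta)]\,Q_x(d\theta)\,Q_x(d\eta)\,g(x)\,M(dx)\le\|L_{G_k}u\|.$$
Write $k\sim i$ if $i$ is within $n+l$ of an integer in $[2nk,2n(k+1))$. If $k\not\sim i$, $x\in G_k$ and $\theta\in W_i$, then $|\iota(x)-i(\theta)|\ge n$. Thus
$$\Lambda(W_i)\le\sum_{k\sim i}\|L_{G_k}u\|+\int_{\{\theta\in W_i\}}|u(\theta)-u(\eta)|\,d\Xi .$$
Each $k$ is related to at most $4n+2l$ indices $i$, and each $\theta$ belongs to at most $2l+1$ of the $W_i$. Summing over $i$ and using (15), (17) and (18), we obtain
$$N(u)\le c\,n\,(\|L_{D_1}u\|+\|L_{D_2}u\|)+c\,n\,2^{-n/2}N(u).$$
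Choose $n$ so that $c\,n\,2^{-n/2}\le1/2$. □

*Proof of Theorem 2.* For a weight $g$, write $\sigma(d\theta)=\mathrm E_\theta g^2\,\nu(d\theta)$. Then (3) reads $1+\sigma((a,t])\le c\,C_g(t)$. The risk of $\hat\phi+d$ minus the risk of $\hat\phi$ is
$$\mathrm E_\theta|d(X)|^2-2\,\mathrm E_\theta\langle d(X),\phi(\theta)-\hat\phi(X)\rangle. \tag{19}$$
Clearly (i) implies (ii).

*(ii) implies (iii).* Suppose that the upper end leaks; the other case is the mirror image. Set $g$ to zero where $Q_x(>a)<\delta$, with $\delta\le1/2$. For every $t\ge a$, this lowers $C_g(t)$ by at most
$$2\int_{\{Q_x(>a)<\delta\}}v_a\,dM,$$
which tends to $0$ with $\delta$. So for small $\delta$, (3) still holds with $2c$ in place of $c$, and (9) holds with $t_0=a$.

We have $\sigma\le\mu$ and $\mu(\le a)<\infty$. Hence, for some $c'\ge1$, $\sigma(\le t)\le c'C_g(t)$ for all $t\ge a$. If $u\in\mathcal U$ and $y$ is a step function as in the definition of $N$, then
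$$\Big|\int u\,d\sigma\Big|\le\int|u-y|\,d\mu+\int\sigma(\le t)\,|dy(t)|.$$
By Proposition 1,
$$\Big|\int u\,d\sigma\Big|\le c'N(u)\le c'B\,(\|L_{D_1}u\|+\|L_{D_2}u\|).$$
Thus $(L_{D_1}u,L_{D_2}u)\mapsto\int u\,d\sigma$ is a well-defined bounded functional on a subspace of $L^1(\nu)\times L^1(\nu)$. By the Hahn–Banach theorem, it is represented by measurable functions $\phi_1,\phi_2$ bounded by $c'B$. By (10),
$$L_{D_1}\phi_1(\theta)+L_{D_2}\phi_2(\theta)=\mathrm E_\theta g^2 \tag{20}$$
for $\nu$-almost all $\theta$.

On the exceptional null set, redefine $\phi_1=\phi_2=c'B+1$. This does not change the posterior means, and it makes the left side of (20) at least $\mathrm E_\theta g\ge\mathrm E_\theta g^2$ on that set.

Take $\phi=(\phi_1,\phi_2)$ and $d=(g1_{D_1},g1_{D_2})$. Then (19) is at most $-\mathrm E_\theta g^2$ for every $\theta$. Since $\sigma\ne0$, (ii) fails.

*(iii) implies (i).* Suppose that $|\phi|\le1$ and that $\hat\phi+d$ dominates $\hat\phi$, strictly on a set of positive $\nu$-measure. Projecting the competitor onto the unit ball, we may assume that $|d|\le2$. Put $g=|d|/4$, so that $\sigma\neq0$. Integrating (19) over $I=(s,t]$ gives
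$$\int|d|^2Q_x(I)\,dM\le2\int\langle d,\operatorname{cov}_x(1_I,\phi)\rangle\,dM\le4\int|d|\,Q_x(I)\,Q_x(I^c)\,dM .$$
Since $Q_x(I)Q_x(I^c)\le v_s(x)+v_t(x)$, we get $\sigma((s,t])\le C_g(s)+C_g(t)$.

Let $S$ be a non-decreasing function with $dS=\sigma$. Then $S(t)-C_g(t)\le S(s)+C_g(s)$ for all $s$ and $t$, in either order. After adding a constant to $S$, we therefore have $|S|\le C_g$. Choose $a$ with $S(a)\ne0$. If $S(a)>0$, then $S(a)+\sigma((a,t])\le C_g(t)$ for $t\ge a$, and the upper end leaks. If $S(a)<0$, the lower end leaks.

*The last assertion.* Recurrence implies (i) by Eaton's theorem. Suppose that (4) holds and the chain is not recurrent. By Theorem 1 and Remark 1, we may assume that $J=\int_a^{\theta_+}C^{-2}d\nu<\infty$ and that (4) holds for $t\ge a$. Note that $\varepsilon\le1/4$. Define
$$H(\theta)=\int_a^{\max(\theta,a)}C^{-2}d\nu,\qquad g(x)=\int v_s(x)\,dH(s)=\tfrac12\iint|H(\theta)-H(\eta)|\,Q_x(d\theta)Q_x(d\eta).$$
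Then $g\le J/4$ and $g(x)^2\le\frac12\operatorname{var}_x(H)$. By Lemma 2, $\int g^2dM\le2J$.

Fix $t\ge a$, and consider the points $s\ge t$ with $\nu((t,s])\le\varepsilon C(t)$. They form an interval of $\nu$-measure $\varepsilon C(t)$, on which $C(s)\le2C(t)$. Since $v_t\le\frac14$ and $|v_s(x)-v_t(x)|\le Q_x((t,s])$, (4) gives $\int v_sv_t\,dM\ge\frac34\varepsilon C(t)$ on this interval. Therefore $\int g\,v_t\,dM\ge3\varepsilon^2/16$. A small multiple of $g$ satisfies (3), so (iii) fails. □

## 5. Tempered priors and two counterexamples

*Proof of Theorem 3.* The total variation distance between $P_\theta$ and $P_\eta$ is at most $\tau(\theta,\eta)$. In particular, power functions are locally Lipschitz.

For $\theta<\eta$, let $G(\alpha)$ be the largest power against $P_\eta$ of a test of size $\alpha$ under $P_\theta$, minus $\alpha$. The function $G$ is concave and non-negative, and its maximum is the total variation distance. Hence $G(\alpha)\ge\alpha(1-\alpha)\max G$. By (1), one-sided tests of positive size are most powerful. So the power function $\beta$ of any one-sided test that rejects for large $x$ satisfies
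$$\beta'\ge j\,\beta(1-\beta)\quad\text{almost everywhere}.$$

Fix $t$. Let $\chi_\alpha$ be nested randomized tests of this kind with $\mathrm E_t\chi_\alpha=\alpha$, and let $\beta_\alpha$ be their power functions. For $\alpha\le1/2$, the differential inequality gives
$$\beta_{1-\alpha}(\theta)\le\alpha^{-1}e^{-\tau(\theta,t)}\quad(\theta\le t),\qquad1-\beta_\alpha(\theta)\le\alpha^{-1}e^{-\tau(\theta,t)}\quad(\theta\ge t).$$
Since $\nu$ is tempered,
$$\int(\chi_{1-\alpha}-\chi_\alpha)\,m\,d\lambda\le\int_{\theta\le t}\beta_{1-\alpha}\,d\nu+\int_{\theta>t}(1-\beta_\alpha)\,d\nu\le c\,w(t)/\alpha. \tag{21}$$
As $\alpha\downarrow0$, $\chi_{1-\alpha}-\chi_\alpha\uparrow1$ $P_t$-almost surely. Thus $P_t(m=\infty)=0$ for all $t$, which implies that $m<\infty$ $\lambda$-almost everywhere. Also $v_t(x)\le\chi_{1/2}(x)Q_x(\le t)+(1-\chi_{1/2}(x))Q_x(>t)$, so the second inequality in (21) gives $C(t)\le c\,w(t)$.

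For a lower bound, let $p^-$ and $p^+$ be the arc length averages of $p(\cdot|\theta)$ over intervals of arc length $h\le1/4$ immediately to the left and right of $t$. Each is within $1/4$ of $p(\cdot|t)$ in total variation. With $\chi=\chi_{7/8}-\chi_{1/8}$, it follows that $\int\chi\min(p^-,p^+)\,d\lambda\ge1/4$. Moreover,
$$m(x)v_t(x)\ge\tfrac12m(x)\min\{Q_x(\le t),Q_x(>t)\}\ge c^{-1}h\,w(t)\min\{p^-(x),p^+(x)\}.$$
Hence $\int\chi v_t\,dM\ge c^{-1}h\,w(t)$. In particular $C(t)>0$, and assumption $\mathcal M$ holds.

An end at which a tempered prior is improper has infinite arc length, so near such an end we can take $h=1/4$. The Cauchy–Schwarz inequality and (21) then give
$$c^{-1}w(t)\le\frac{(\int\chi v_t\,dM)^2}{\int\chi\,dM}\le\int v_t^2\,dM\le C(t)\le c\,w(t).$$
This proves (4), and it shows that $\nu/C^2$ is comparable to $j/w=j^2/\nu$. Theorems 1 and 2 complete the proof. □

*Example 3.* Without (4), a jointly $\mathcal P$-admissible prior can have a transient chain. Let $\Theta=(0,\infty)$. For $\theta\in(k-1,k]$, let $\nu(\theta)=k^4$, and let $X=k-1$ with probability $1/(2k^2)$ and $X=k$ otherwise. Assumption $\mathcal M$ holds.

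For $k\ge2$ and $t\in(k-1,k]$, the contributions of $x=k-1$ and $x=k$ give
$$C(t)\ge c^{-1}\big[k^2+k^4\min\{t-k+1,\ k-t\}\big].$$
Thus $\int_{k-1}^kC^{-2}d\nu=O(k^{-2})$, and the chain is not recurrent.

The lower end does not leak, because $C(t)\to0$ there. Suppose that the upper end leaks, and put $h_k=k^2g(k)$. Since $v_k(x)=0$ for $x\ne k$ and $C(k)=O(k^2)$, inequality (3) at $t=k$ gives
$$1+\sum_{k_0\le i\le k}h_i^2\le c\,h_k\qquad\text{for all }k\ge k_0,$$
for suitable $k_0$ and $c$. This forces $1/c\le h_k\le c$. The left side is then unbounded while the right side is bounded. So neither end leaks, and Theorem 2 applies.

*Example 4.* A $\mathcal P$-admissible prior need not be jointly $\mathcal P$-admissible. Let $\Theta=\mathbb R$ and $P_\theta(X=k)=(1-|\theta-k|)_+$ for $k\in\mathbb Z$. Let the prior density be $\nu_k=|k+\frac12|^{6/5}$ on $[k,k+1)$. Here $j\equiv1$, the prior is tempered, and (5) fails. So some bounded $\mathbb R^2$-valued function has an inadmissible posterior mean. We show that no bounded real function does.

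Suppose that $|\phi|\le1$, write $\delta_k=\hat\phi(k)$, and let $\delta_k+d_k$ be a dominating estimator with $|d_k|\le2$ and $d\not\equiv0$. For $\theta=k+z$ with $0\le z<1$, (19) gives
$$V(z):=(1-z)d_k(\phi(\theta)-\delta_k)+z\,d_{k+1}(\phi(\theta)-\delta_{k+1})\ge\tfrac12\big[(1-z)d_k^2+z\,d_{k+1}^2\big].$$
Put
$$\Delta_k=\int_0^1V\,dz,\qquad y_k=d_k\int_0^1(1-z)(\delta_k-\phi(k+z))\,dz,\qquad F_k=\nu_ky_k.$$
Then $(d_k^2+d_{k+1}^2)/4\le\Delta_k\le4$. Because $\delta_{k+1}$ is a posterior mean, $F_{k+1}-F_k=\nu_k\Delta_k$. So $F$ is non-decreasing and not constant. After reflecting the problem if necessary, $F_k$ is bounded below by a positive constant for large $k$. In particular, $d_k\ne0$ for these $k$.

Write $V=A(z)(\phi-\delta_k)+ze$, where $A(z)=(1-z)d_k+z\,d_{k+1}$ and $e=d_{k+1}(\delta_k-\delta_{k+1})$.

If $d_k$ and $d_{k+1}$ have the same sign, then $V\ge0$ gives $y_k\le e\int_0^1z(1-z)d_k/A\,dz$, and hence $0<y_k\le e$. So $\delta_k-\delta_{k+1}$ also has that sign, and
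$$\Delta_k\ge y_k^2\big/[4(\delta_k-\delta_{k+1})^2]. \tag{22}$$

If the signs differ, then $|A(z)|=b|z-z_0|$, where $b=|d_k|+|d_{k+1}|\le3\Delta_k^{1/2}$ and $z_0=|d_k|/b$. Let $h=\Delta_k^{1/4}/3<1/2$ and $U=\{z\in[0,1]:|z-z_0|\le h\}$. Integrating $z|e|\le V+2b|z-z_0|$ over $U$ gives $z_0|e|\le2\Delta_k/h+4bh$. The quantity $|d_k(\phi-\delta_k)|$ is at most $2b$ on $U$, and at most $z_0(V+|e|)/|z-z_0|$ off $U$. Therefore
$$y_k\le c\,(bh+\Delta_k/h)\log(1/h)\le c\,\Delta_k^{2/3}. \tag{23}$$

For large $n$, divide $\{n,\dots,2n\}$ into about $n^{4/5}$ consecutive runs, each of about $n^{1/5}$ steps. Consider a run that starts with $F_k=F$.

- If $d$ changes sign in the run, (23) shows that $F_k$ increases by at least $c^{-1}F^{3/2}n^{-3/5}$.
- If not, $\delta_k$ is monotone along the run, so $\sum|\delta_k-\delta_{k+1}|\le2$. By (22) and convexity, $F_k$ increases by at least $c^{-1}F^2n^{-6/5}n^{3/5}$.

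In either case, $F_k$ is multiplied by at least $1+c^{-1}n^{-3/5}$. Hence $F_{2n}\ge c^{-1}\exp(c^{-1}n^{1/5})$, which contradicts $F_k\le2\nu_k$. The prior is therefore $\mathcal P$-admissible.
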